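# Privacy Noise Generically Makes Planar Rigid Formations Spin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a differentially private formation add Gaussian noise to their positions before sharing them. The noise has mean zero, so one expects it to shake the formation without driving it anywhere. We show that this fails when the formation is specified by distances. We study the unbiased private implementation of the standard gradient controller for an infinitesimally rigid planar formation of at least three agents, with small step size $\gamma$ and over horizons polynomial in $1/\gamma$. The mean net force and torque are exactly zero. Yet every such formation, for almost all privacy levels and almost all edge gains, rotates at a nonzero mean rate of order $\gamma^2$ per step. With equal gains and equal privacy levels, a triangle does so exactly when it is scalene, and we find its rate in closed form. We also show that memoryless, rotation-equivariant corrections of size $\gamma^2$ generically fail to cancel the rotation if each agent is ignorant of even one gain. In contrast, a local randomization always cancels it at this order.

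## I. Introduction

Mobile agents that hold a formation must tell their neighbors where they are, and this information can be sensitive. Differential privacy for trajectories [3] lets each agent protect itself by perturbing what it sends. Hawkins and Hale [1] brought this idea to formation control. Each of their agents transmits its state plus Gaussian noise, and steers using its own true state and its neighbors' noisy states. Later work has co-designed the noise and the network [2] and has examined the privacy supplied by channel noise [4].

The performance measure in [1], [2] is the distortion of the formation, with its overall motion factored out. We ask about the motion that is factored out: *can privacy noise propel a formation?* For the controller in [1] it cannot. That controller is linear and prescribes vector offsets, so the mean state follows the noise-free dynamics. The other standard specification prescribes distances [5] and leaves the orientation free. We apply the privacy implementation of [1] to that specification, and the answer changes.

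The closest control-theoretic result is due to Mou et al. [6]. They showed that a rigid formation generically rotates when neighbors disagree about the distance between them. Such mismatches can be estimated and removed [7] or used for maneuvering [8], and the motions caused by constant measurement offsets have recently been classified [9]. In these works the motion comes from a bias in the control law. Here the mean of each agent's input is exactly its noise-free input, so there is no mismatch to remove.

The mechanism combines two ideas from physics. A deformable body can turn with zero angular momentum by cycling through shapes [10], and noise that violates detailed balance produces such cycles [11]. Unequal temperatures propel an elastic swimmer for a similar reason [12]. The general theory of noise-induced drift along a manifold of equilibria is due to Katzenberger [13]. Li, Wang, and Arora [14] applied it to stochastic gradient descent, expressed the drift through a Lyapunov equation, and showed that suitably designed noise can sustain motion. Our rate formula, Theorem 1, is an instance of that theory. We prove it directly because we need longer horizons.

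That theory does not say whether the noise created by privacy gives a nonzero rate, or what agents must know to cancel it. We answer both questions for infinitesimally rigid planar formations of at least three agents, to leading order in the step size.

- Every such formation rotates for almost all privacy levels and gains. If all agents use the same noise variance, at most two values of it are exceptional (Theorem 2).
- For the same privacy levels, a small, memoryless, rotation-equivariant steering correction fails for almost all gains if each agent is ignorant of at least one gain (Theorem 3).
- The rotation can be removed by adding more randomness, using only local data and one common constant (Theorem 4).
- With unit gains and equal privacy levels, a triangle rotates if and only if it is scalene (Theorem 5).

The key step is to continue the rate to negative gains. There it has a pole whose location depends on every gain in the network.

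Section II collects background, and Section III poses the problem. Section IV computes the rate and proves that it is generically nonzero. Section V gives design guidelines, Section VI treats triangles, and Section VII concludes.

## II. Background and Preliminaries

### A. Graph Theory and Rigidity Background

Let $\mathcal G$ be a simple undirected graph on $N\ge3$ agents, with neighbor sets $N(i)$ and edges numbered $1,\dots,M$. Edge $\ell=\{i,j\}$ has a gain $w_\ell=w_{ij}>0$. The target formation $p=(p_1,\dots,p_N)\in\mathbb R^{2N}$ consists of distinct points with $\sum_ip_i=0$. We write
$$z_{ij}=p_j-p_i,\qquad d_{ij}=\|z_{ij}\|,\qquad I_p=\|p\|^2 .$$

Let $J$ be counterclockwise rotation by $\pi/2$, and let $R_\theta=\exp(\theta J)$. Both act blockwise on $\mathbb R^{2N}$. The space $\mathcal T$ of trivial motions is spanned by the translations and $Jp$. Let $\mathcal N=\mathcal T^\perp$, and let $\Pi$ be the orthogonal projection onto $\mathcal N$. Note that $p\in\mathcal N$.

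For $\ell=\{i,j\}$, let $h_\ell\in\mathcal N$ have $z_{ij}$ in block $j$, $-z_{ij}$ in block $i$, and zeros elsewhere.

**Definition 1 (Infinitesimal Rigidity).** The formation $(\mathcal G,p)$ is infinitesimally rigid if $h_1,\dots,h_M$ span $\mathcal N$. △

We assume infinitesimal rigidity throughout. It implies that $\mathcal G$ is connected and that the $p_i$ are not collinear. The part played by the Laplacian in [1] is played here by the stiffness matrix
$$H=2\sum_{\ell=1}^Mw_\ell h_\ell h_\ell^T ,$$
which vanishes on $\mathcal T$ and is positive definite on $\mathcal N$. Its pseudoinverse is $H^+$.

### B. Differential Privacy Background

Two trajectories of agent $j$ are adjacent if their $\ell_2$ distance is at most $b_j$. A mechanism is $(\epsilon_j,\delta_j)$-differentially private if, for any two adjacent inputs, each event's probability under the first is at most $e^{\epsilon_j}$ times its probability under the second, plus $\delta_j$.

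**Lemma 1 (Gaussian Mechanism [3]).** Let $\epsilon_j>0$ and $\delta_j\in(0,\frac12)$. Let $K_\delta$ be the upper $\delta$-quantile of the standard normal law, and set $\kappa(\delta,\epsilon)=\big(K_\delta+\sqrt{K_\delta^2+2\epsilon}\big)/(2\epsilon)$. Adding independent centered Gaussian noise of covariance $\sigma_j^2I$ at each time is $(\epsilon_j,\delta_j)$-differentially private if $\sigma_j\ge\kappa(\delta_j,\epsilon_j)b_j$. ∎

We refer to $\sigma_1,\dots,\sigma_N>0$ as the privacy levels.

## III. Problem Formulation

The standard distance-based controller [5] is gradient descent on
$$U(x)=\frac14\sum_{\{i,j\}}w_{ij}\big(\|x_j-x_i\|^2-d_{ij}^2\big)^2 ,$$
where the sum is over edges. Its Hessian at $p$ is $H$.

**Problem 1.** Implement $x(k+1)=x(k)-\gamma\nabla U(x(k))$ without bias, using privatized neighbor positions. Then:

i. Determine whether privacy makes the formation rotate.

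ii. Determine what the agents must know to prevent it. △

### A. Private Formation Control

As in [1], agent $j$ releases only $\tilde x_j(k)=x_j(k)+v_j(k)$. The noises are those of Lemma 1 and are independent across agents.

Substituting $\tilde x_j$ directly into agent $i$'s law replaces $d_{ij}^2$ by $d_{ij}^2-4\sigma_j^2$ in the mean. Unequal privacy levels then create a mismatch of the kind studied in [6]. We remove this bias and use
$$x_i(k+1)=x_i(k)+\gamma u_i(k),\qquad u_i=\sum_{j\in N(i)}w_{ij}\big(\|\tilde x_j-x_i\|^2-d_{ij}^2-4\sigma_j^2\big)(\tilde x_j-x_i).\tag{1}$$

**Lemma 2.** In (1), $E[u\mid x]=-\nabla U(x)$ for all $x$. Up to null sets, $u_i$ is the only function of $x_i$ and the current messages $(\tilde x_j)_{j\in N(i)}$ with this mean. At $x=p$, the covariance $Z$ of $u$ has blocks
$$Z_{ii'}=\sum_{j\in N(i)\cap N(i')}w_{ij}w_{i'j}\,C_{\sigma_j}(z_{ij},z_{i'j}),\tag{2}$$
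where
$$C_\sigma(z,y)=4\sigma^2(z^Ty)\,zy^T+4\sigma^4\big(3zy^T+yz^T+(z^Ty)I\big)+8\sigma^6I .$$

*Proof:* Let $v=(v',v'')$ be centered Gaussian with covariance $\sigma^2I$. Then $E[\|z+v\|^2(z+v)]=(\|z\|^2+4\sigma^2)z$, which gives the mean. Uniqueness holds because the Gaussian location family is complete: a function with mean zero at every location vanishes almost everywhere [15, Theorem 4.3.1].

For $\|z\|=d$,
$$\big(\|z+v\|^2-d^2-4\sigma^2\big)(z+v)=2zz^Tv+\big((\|v\|^2-4\sigma^2)I+2vv^T\big)z+(\|v\|^2-4\sigma^2)v.\tag{3}$$
The first three moments of $\|v\|^2$ are $2\sigma^2$, $8\sigma^4$, and $48\sigma^6$. These values and parity show that different terms of (3) are uncorrelated, even for different $z$. The first and third terms give the $\sigma^2$ and $\sigma^6$ parts of $C_\sigma$.

For the two coordinate vectors $z$, the middle term equals $(3v'^2+v''^2-4\sigma^2,\ 2v'v'')$ and $(2v'v'',\ v'^2+3v''^2-4\sigma^2)$. Bilinearity then gives the $\sigma^4$ part. Summing over the independent senders $j$ gives (2). ∎

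Because $U$ is invariant under rigid motions, Lemma 2 gives $\sum_iE[u_i\mid x]=0$ and $(Jx)^TE[u\mid x]=0$. Thus the mean net force and torque vanish in every configuration.

Section V modifies (1), so we analyze a slightly larger class.

**Definition 2 (Admissible Protocol).** A protocol
$$x(k+1)=x(k)+\gamma u(k)+\gamma^2g(k),\qquad x(0)=p,$$
is admissible if the following conditions hold.

1. Given the past, the law of $(u(k),g(k))$ depends only on $x(k)$, and $E[u\mid x]=-\nabla U(x)$.
2. This law is unchanged when $x$ is translated, and it rotates when $x$ is rotated.
3. For $x$ near $p$, all moments of $(u,g)$ are bounded, and $E[uu^T\mid x]$ and $E[g\mid x]$ are Lipschitz.

We write $Z=E[uu^T\mid x=p]$ and $\bar g=E[g\mid x=p]$. △

Protocol (1) is admissible with $g=0$.

### B. Orientation and Shape Error

Near the set of rotated and translated copies of $p$, write
$$x_i=\bar x+R_\theta(p_i+e_i),\qquad \theta=\arg\big(p^Tx+\mathrm i\,(Jp)^Tx\big),$$
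where $\bar x$ is the centroid. Then $\theta$ is the best-fit orientation, $e\in\mathcal N$, and $\|e\|$ is the distance from $x$ to that set. We track $\theta(k)\in\mathbb R$ from $\theta(0)=0$ using increments in $(-\pi,\pi]$, so full turns are counted.

## IV. Rotation of Private Formations

We first compute the rate of rotation and then show that it is generically nonzero.

### A. The Rate of Rotation

Let $q_a$ be an orthonormal eigenbasis of $H$, with eigenvalues $\lambda_a$. Define $X$ by
$$q_a^TXq_b=\frac{\lambda_a-\lambda_b}{\lambda_a+\lambda_b}\,q_a^TJq_b,\tag{4}$$
with $0/0=0$. This matrix is symmetric, has trace zero, and satisfies $HX+XH=HJ-JH$. For $q\in\mathcal T$ we have $Xq=\Pi Jq$, and therefore
$$X=\Pi X\Pi-\frac{(Jp)p^T+p(Jp)^T}{I_p}.\tag{5}$$

**Lemma 3.** Let $\Theta=\theta+e^TXe/(2I_p)$ and $W=\frac12e^TH^+e$. Then
$$\nabla\Theta^T\nabla U=O(\|e\|^3),\qquad\nabla\Theta(p)=Jp/I_p,\qquad\nabla^2\Theta(p)=X/I_p,$$
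$$\nabla W^T\nabla U=\|e\|^2+O(\|e\|^3),\qquad\nabla W(p)=0,\qquad\nabla^2W(p)=H^+ .$$

*Proof:* By symmetry, take $x=p+e$. There $\nabla\theta=Jp/(I_p+p^Te)$ and $\nabla U=He+O(\|e\|^2)$. Rotation invariance gives $(Jp)^T\nabla U=-(Je)^T\nabla U$. Along $\dot x=-\nabla U$ we therefore have
$$\dot\theta=\frac{e^T(HJ-JH)e}{2I_p}+O(\|e\|^3),\qquad\dot e=-He+O(\|e\|^2).$$
Together with $HX+XH=HJ-JH$, this proves the first claim on each line.

The derivative of $e$ at $p$ is $\Pi$, and
$$\theta(p+y)=\frac{(Jp)^Ty}{I_p}-\frac{((Jp)^Ty)(p^Ty)}{I_p^2}+O(\|y\|^3).$$
The other claims follow from these facts and (5). ∎

Below, $C$ denotes positive constants that do not depend on $\gamma$ or on time. Fix $\eta>0$ small enough that, on $\{\|e\|\le2\eta\}$, the coordinates are smooth, condition 3 of Definition 2 holds, and both $U$ and $\|\nabla U\|^2$ are comparable to $\|e\|^2$. Require also that $\eta\|\nabla\theta\|<\pi$ there. Let $T$ be the first $k$ at which $\|e(k)\|>\eta$ or $\|x(k)-x(k-1)\|>\eta$.

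**Lemma 4.** For an admissible protocol, each integer $m\ge1$, and all small $\gamma$,
$$E\big[\|e(k)\|^{2m}\,\mathbb 1_{T>k}\big]\le C\gamma^m,\qquad\mathbb P[T\le n]\le Cn\gamma^m .$$

*Proof:* The function $U^m$ is a polynomial whose $l$th derivative is $O(\|e\|^{2m-l})$ for $l\le2m$. On $\{T>k\}$, its Taylor expansion at $x(k)$ gives
$$E[U^m(x(k+1))\mid x(k)]\le(1-\gamma/C)\,U^m(x(k))+C\gamma\sum_{l=1}^{2m}\gamma^{l/2}\|e(k)\|^{2m-l}.$$
By Young's inequality, after enlarging $C$, the right side is at most $(1-\gamma/C)U^m(x(k))+C\gamma^{m+1}$. Induction gives $E[U^m(x(k))\mathbb 1_{T\ge k}]\le C\gamma^m$, which proves the first bound.

If $T=k$, then either the last step exceeded $\eta$ or $\eta<\|e(k)\|\le2\eta$. By Markov's inequality, each case has probability at most $C\gamma^m$. ∎

**Theorem 1 (Rate of Rotation).** For an admissible protocol, define
$$\omega=\frac{\operatorname{tr}(XZ)}{2I_p}+\frac{(Jp)^T\bar g}{I_p},\qquad D=\frac{(Jp)^TZ(Jp)}{I_p^2}.\tag{6}$$
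Fix $\nu>2$ and let $n=\lfloor\gamma^{-\nu}\rfloor$. As $\gamma\to0$, we have, in probability,
$$\max_{k\le n}\|e(k)\|\to0,\qquad\frac{\theta(n)}{\gamma^2n}\to\omega,\qquad\frac1{\gamma n}\sum_{k<n}\|e(k)\|^2\to\frac12\operatorname{tr}(H^+Z).$$
Moreover, on bounded intervals, $\theta(\lfloor t/\gamma^2\rfloor)$ converges in law to Brownian motion with drift $\omega$ and variance $Dt$.

*Proof:* Lemma 4 with $m>\nu$, Markov's inequality, and a union bound give $\mathbb P[T\le n]\to0$ and the first limit.

Let $\Phi$ be $\Theta$ or $W$, and let $y=x(k+1)-x(k)$. Let $\Delta_k$ be the increment of $\Phi$ if $T>k$ and $\|y\|\le\eta$, and let it be zero otherwise. On $\{T>k\}$,
$$\Delta_k=\nabla\Phi^Ty+\tfrac12y^T\nabla^2\Phi\,y+O(\|y\|^3).$$
This holds also when $\|y\|>\eta$, because every term is then $O(\|y\|^3)$. Write $E_k$ for expectation given the past. On $\{T>k\}$, Definition 2 gives
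$$E_k\Delta_k=-\gamma\nabla\Phi^T\nabla U+\gamma^2\Big(\nabla\Phi(p)^T\bar g+\tfrac12\operatorname{tr}(\nabla^2\Phi(p)Z)\Big)+O(\gamma^2\|e\|+\gamma^3),$$
$$\operatorname{Var}_k\Delta_k=\gamma^2\,\nabla\Phi(p)^TZ\,\nabla\Phi(p)+O(\gamma^2\|e\|+\gamma^3),\qquad E_k\Delta_k^4=O(\gamma^4).$$

By Lemma 4, $(\gamma\|e\|^3+\gamma^2\|e\|+\gamma^3)\mathbb 1_{T>k}$ has expectation $O(\gamma^{5/2})$. Lemma 3 therefore gives, for $k\le n<T$,
$$\Theta(x(k))=\gamma^2\omega k+S_k+\mathcal R_k,$$
$$W(x(k))=\tfrac12\gamma^2k\operatorname{tr}(H^+Z)-\gamma\sum_{l<k}\|e(l)\|^2+S_k'+\mathcal R_k' .$$
Here $S,S'$ are martingales with variance $O(\gamma^2n)$ at time $n$. The maxima of $|\mathcal R_k|$ and $|\mathcal R'_k|$ over $k\le n$ have expectation $O(\gamma^{5/2}n)$. Both $\Theta-\theta$ and $W$ are $O(\|e\|^2)$. Dividing by $\gamma^2n\to\infty$ proves the second and third limits.

On the horizon $t/\gamma^2$, the remainder tends to zero. The conditional variances of the increments of $S$ sum to $Dt+o(1)$ in probability, and their fourth moments sum to $O(\gamma^2)$. These conditions imply convergence of $S$ to Brownian motion with variance $Dt$, by the martingale functional central limit theorem [16, Theorem 18.2]. ∎

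**Remark 1.** If $\omega\ne0$, the formation keeps its shape while completing a net number of turns of order $\gamma^{2-\nu}\to\infty$, in a predetermined direction. We use finite horizons because the noise is unbounded and the stability of the formation is only local.

### B. Solving Problem 1.i

For (1), write $\omega_0(w)=\operatorname{tr}(XZ)/(2I_p)$ as a function of the gains. Let $\mathcal L_w(Y)=HY+YH$, acting on symmetric operators on $\mathcal N$. In (5),
$$\Pi X\Pi=\mathcal L_w^{-1}\big(\Pi(HJ-JH)\Pi\big),$$
and the other term does not depend on $w$. Since $H$ and $Z$ are polynomial in $w$, the function $\omega_0$ is rational. The same formulas give its value at gains of either sign, wherever $\mathcal L_w$ is invertible. We will locate one of its poles.

Call two distinct edges *coupled* if $h_\ell^Th_{\ell'}\ne0$, that is, if they share an agent and are not perpendicular.

**Lemma 5.** Any two edges are joined by a chain of coupled edges. Some two coupled edges are not parallel.

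*Proof:* Suppose the edges split into nonempty classes $E_1,E_2$ with no coupling between them. Let $P_i$ be the orthogonal projection of $\mathbb R^2$ onto the span of the directions of the $E_1$-edges at agent $i$. Then $P=\operatorname{diag}(P_i)$ fixes $h_\ell$ for $\ell\in E_1$ and annihilates it for $\ell\in E_2$. So $P$ preserves $\mathcal N$ and, being symmetric, preserves $\mathcal T$. By connectedness, some agent meets both classes, and its projection $P_*$ has rank one.

Applying $P$ to translations shows that $P_i=B+Jp_iy^T$ for a fixed matrix $B$ and vector $y$. Hence $J(p_i-p_j)y^T$ is symmetric for all $i,j$. The points are not collinear, so $y=0$ and every $P_i$ equals $P_*$.

Applying $P$ to $Jp$ now gives $P_*J(p_i-p_j)=sJ(p_i-p_j)$ for one scalar $s$ and all $i,j$. Thus $P_*=sI$, which contradicts its rank. This proves the first claim.

If all coupled pairs were parallel, then all edges would be parallel and the points would be collinear. ∎

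Fix a coupled pair that is not parallel. Relabel so that edges $1$ and $2$ join agent $3$ to agents $1$ and $2$. For $\ell=1,2$, put $\hat z_\ell=z_{3\ell}/d_{3\ell}$ and $r_\ell=h_\ell/\|h_\ell\|$. Let $c=\hat z_1^T\hat z_2$, so that $0<|c|<1$ and $r_1^Tr_2=c/2$. Define
$$w^0=\Big(\frac1{4d_{31}^2},\,-\frac1{4d_{32}^2},\,0,\dots,0\Big),\qquad\rho=\Big[2r_1^TZr_2-\frac c2\big(r_1^TZr_1+r_2^TZr_2\big)\Big]_{w=w^0}.$$
We call the privacy levels *regular* if $\rho\neq0$.

**Lemma 6.** Almost all privacy levels are regular. If all $\sigma_j$ equal $\sigma$, then at most two values of $\sigma>0$ are not regular.

*Proof:* By (2), $\rho$ is a polynomial of degree at most three in the variances, with no constant term. Its linear part comes from the first term of (3). Keeping only that term, at $w^0$ we have
$$\sqrt8\,r_1^Tu=\hat z_1^Tv_3-\hat z_1^Tv_1+c\,\hat z_2^Tv_2,\qquad\sqrt8\,r_2^Tu=-\hat z_2^Tv_3-c\,\hat z_1^Tv_1+\hat z_2^Tv_2 .$$
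The linear part of $\rho$ is therefore
$$\frac c{16}\big[(3-c^2)(\sigma_1^2+\sigma_2^2)-6\sigma_3^2\big],$$
so $\rho$ is not the zero polynomial. For equal levels, $\rho/\sigma^2$ is a polynomial of degree at most two in $\sigma^2$, with constant term $-c^3/8\ne0$. ∎

**Lemma 7.** For regular privacy levels, the rational function $\partial^M\omega_0/\partial w_1\cdots\partial w_M$ is not identically zero.

*Proof:* *Step 1: two eigenvalues that sum to zero.* Let $\mu=\sqrt{1-c^2/4}$, and let $r_\pm$ be the unit vectors along $r_1\pm r_2$. Then
$$H(w^0)=r_1r_1^T-r_2r_2^T=\mu\,(r_+r_-^T+r_-r_+^T).$$
Its nonzero eigenvalues are $\lambda_\pm=\pm\mu$, with eigenvectors $q_\pm=(r_+\pm r_-)/\sqrt2$. Direct substitution gives
$$q_+^TJq_-=\frac{\hat z_1^TJ\hat z_2}{2\mu}\ne0,\qquad q_+^TZq_-=\frac\rho{2\mu^2}\ne0 .$$
Both eigenvalues are simple, so $\lambda_\pm$ and $q_\pm$ extend analytically to real $w$ near $w^0$. Define
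$$\varphi=\lambda_++\lambda_-,\qquad A=\frac{(\lambda_+-\lambda_-)(q_+^TJq_-)(q_+^TZq_-)}{I_p},\qquad s_\ell=(h_\ell^Tq_+,\ h_\ell^Tq_-).$$
First-order perturbation gives $\partial\varphi/\partial w_\ell=2\|s_\ell\|^2$.

At $w^0$, the vectors $q_\pm$ span the same plane as $h_1,h_2$. We may therefore work in a neighborhood of $w^0$ on which:

- $A\ne0$;
- $s_\ell\ne0$ whenever $\ell$ equals, or is coupled to, edge $1$ or $2$;
- $\pm\lambda_\pm>2\mu/3$, and all other eigenvalues have modulus less than $\mu/3$.

*Step 2: a zero of $\varphi$ at which every gain matters.* Fix $w_1=w_1^0$. Since $\partial\varphi/\partial w_2>0$, the equation $\varphi=0$ defines $w_2$ as an analytic function of $(w_3,\dots,w_M)$ on a small open cube around zero. We claim that no $s_\ell$ vanishes identically on this cube.

Only edges at coupling distance $L\ge2$ from $\{1,2\}$ need an argument. Take a chain $\ell_1,\dots,\ell_L=\ell$ in which $\ell_j$ is at distance $j$. Give $\ell_1,\dots,\ell_{L-1}$ small positive gains, and set the other free gains to zero. The eigenvector equations give
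$$\lambda_\pm\,h_{\ell_j}^Tq_\pm=2\sum_{\ell'}w_{\ell'}\,(h_{\ell_j}^Th_{\ell'})\,(h_{\ell'}^Tq_\pm).$$
For $j\ge2$, only $\ell_j$ and its neighbors in the chain contribute to the sum, and the coefficient of $\ell_{j-1}$ is nonzero. Thus $s_{\ell_L}=0$ would force $s_{\ell_{L-1}}=\dots=s_{\ell_1}=0$ in turn. This contradicts Step 1 and proves the claim.

The analytic function $\prod_\ell\|s_\ell\|^2$ is consequently nonzero on a dense subset of the cube. So there is a point $w^*$ at which $\varphi=0$, every $\partial\varphi/\partial w_\ell$ is nonzero, and every gain except $w_2$ is positive.

*Step 3: the pole.* By rigidity, the quadratic form of $H(w^*)$ is positive definite on $\mathcal N\cap h_2^\perp$. Hence all eigenvalues of $H(w^*)$ on $\mathcal N$ other than $\lambda_-$ are positive.

The self-adjoint operator $\mathcal L_w$ has eigenvalues $\lambda_a+\lambda_b$, $a\le b$, taken over the spectrum on $\mathcal N$. By the separation in Step 1, $\varphi$ is the only one that vanishes at $w^*$. Its eigenvector is $q_+q_-^T+q_-q_+^T$. Near $w^*$, the operator $\mathcal L_w^{-1}$ is thus $1/\varphi$ times the projection onto this eigenvector, plus an analytic operator. It follows that $\omega_0-A/\varphi$ is analytic near $w^*$, and
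$$\varphi^{M+1}\,\frac{\partial^M\omega_0}{\partial w_1\cdots\partial w_M}=(-1)^MM!\,A\prod_{\ell=1}^M\frac{\partial\varphi}{\partial w_\ell}+O(\varphi).$$
The right side is nonzero near $w^*$. ∎

**Theorem 2 (Privacy Rotates the Formation).** Let $(\mathcal G,p)$ be any infinitesimally rigid planar formation with $N\ge3$, and let the privacy levels be regular. Then protocol (1) has $\omega\ne0$ for all positive gains outside the zero set of a nonzero polynomial. This applies to almost all privacy levels, and to all but at most two values of a common level $\sigma$.

*Proof:* By Lemma 7, the rational function $\omega_0$ is not identically zero. Lemma 6 gives the last sentence. ∎

## V. Network Design Guidelines

We now turn to Problem 1.ii. The rotation has size $\gamma^2$ per step, so a natural remedy is to steer against it with an input of that size.

Call $g$ a *trim* if adding $\gamma^2g$ to (1) gives an admissible protocol. A trim is thus memoryless and has no preferred heading. Its design may depend on the graph, the target, the privacy levels, and the gains. We assume only that $\bar g$ is measurable in the gains.

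One agent that knows everything can cancel the rotation. Choose $i$ with $p_i\ne0$ and a neighbor $j$. The mean of $g_i=(\alpha I+\beta J)(\tilde x_j-x_i)$ at $p$ can be any vector, so some $\alpha,\beta$ give $\omega=0$ in (6). The next result shows that no agent's knowledge can replace this, nor can partial knowledge spread across the network.

**Theorem 3 (Impossibility Result).** Fix an infinitesimally rigid planar formation with $N\ge3$ and regular privacy levels. Suppose that, for each agent $i$, there is an edge $\ell(i)$ whose gain is not used in the design of the trim $g_i$. Then the trimmed protocol has $\omega\ne0$ for almost all positive gains.

*Proof:* By (6), $\omega=\omega_0+\sum_it_i$, where $t_i=(Jp_i)^T\bar g_i/I_p$ does not depend on $w_{\ell(i)}$.

For positive gain vectors $w,w'$ and $F\subseteq\{1,\dots,M\}$, let $w^F$ agree with $w'$ on $F$ and with $w$ elsewhere. Each $t_i$ cancels from the alternating sum over $F$, so
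$$\Gamma(w,w'):=\sum_F(-1)^{|F|}\omega_0(w^F)=\sum_F(-1)^{|F|}\omega(w^F).$$

Suppose $\{\omega=0\}$ has positive measure. By the Lebesgue density theorem, it fills more than a fraction $1-2^{-M}$ of some cube. Draw $w,w'$ independently and uniformly from that cube. Each $w^F$ is uniform, so with positive probability all $2^M$ of them lie in $\{\omega=0\}$.

The rational function $\Gamma$ then vanishes on a set of positive measure, and hence identically. Differentiating once in each $w'_\ell$ leaves only the term $F=\{1,\dots,M\}$. This contradicts Lemma 7. ∎

Since $M\ge2N-3>N-1$, no agent meets every edge. Theorem 3 therefore covers every trim in which agents know only the gains of their own edges. It does not cover controllers that use memory or regulate an absolute heading.

Local information does suffice if the agents reshape the noise. Define
$$\tau_i=\sum_{j\in N(i)}|N(j)|\,w_{ij}^2\big(4\sigma_j^2d_{ij}^4+24\sigma_j^4d_{ij}^2+16\sigma_j^6\big),$$
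and let $\tau\ge\max_i\tau_i$ be a common constant. Any upper bound fixed in advance will do.

At each step, agent $j$ sends $\tilde x_j$ to one uniformly random neighbor. Let $\chi_{ij}=|N(j)|$ if that neighbor is $i$, and $\chi_{ij}=0$ otherwise. Agent $i$ draws a fair sign $\varsigma_i$ and a standard Gaussian vector $\zeta_i\in\mathbb R^2$, with all draws independent. It then uses
$$u_i=(I+\varsigma_iJ)\sum_{j\in N(i)}\chi_{ij}w_{ij}\big(\|\tilde x_j-x_i\|^2-d_{ij}^2-4\sigma_j^2\big)(\tilde x_j-x_i)+\sqrt{\tau-\tau_i}\,\zeta_i.\tag{7}$$
Positions are still released only through the mechanism of Lemma 1.

**Theorem 4 (Local Cancellation).** For every infinitesimally rigid planar formation with $N\ge3$, all positive gains, and all privacy levels, protocol (7) is admissible and has $\omega=0$. Its time-averaged squared shape error, in the sense of Theorem 1, is asymptotic to $\frac12\gamma\tau\operatorname{tr}(H^+)$.

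*Proof:* We have $E\chi_{ij}=1$ and $E\varsigma_i=0$, so the mean input is $-\nabla U$. The input is polynomial in relative positions and Gaussian variables, and its law is rotation-equivariant. Hence the protocol is admissible with $g=0$.

At $x=p$, each summand in (7) has mean zero. Summands from different senders are independent, and $\chi_{ij}\chi_{i'j}=0$ for $i\ne i'$. So $Z$ is block diagonal.

The sum in (7) has covariance $K_i=\sum_j|N(j)|w_{ij}^2C_{\sigma_j}(z_{ij},z_{ij})$, whose trace is $\tau_i$. Every symmetric $2\times2$ matrix $K$ satisfies $K+JKJ^T=\operatorname{tr}(K)I$. Therefore
$$Z_{ii}=K_i+JK_iJ^T+(\tau-\tau_i)I=\tau I .$$
Since $\operatorname{tr}X=0$, Theorem 1 gives both claims. ∎

Under (7) the orientation still diffuses, but its limiting motion has no preferred direction.

## VI. Triangular Formations

Theorem 2 concerns generic gains. The next result shows that neither unequal gains nor unequal privacy levels are needed for rotation.

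**Theorem 5 (Triangle).** Let agents $1,2,3$ form a counterclockwise triangle with area $\mathcal A>0$ and opposite side lengths $a_1,a_2,a_3$. Let $Q=a_1^2+a_2^2+a_3^2$. With unit gains and any common privacy level $\sigma$, protocol (1) has
$$\omega=\frac{24\,\sigma^2\mathcal A\,(a_1^2-a_2^2)(a_2^2-a_3^2)(a_3^2-a_1^2)}{Q\,(Q^2+24\mathcal A^2)} .$$
In particular, $\omega\ne0$ if and only if the triangle is scalene.

*Proof:* By the singular value decomposition, after a rotation we may write $p_i=Pf_i$, where
$$P=\operatorname{diag}(\alpha,\beta),\qquad f_i=\sqrt{2/3}\,(\cos\psi_i,\sin\psi_i),\qquad\psi_i=\psi+\tfrac{2\pi}3(i-1),$$
and $\alpha,\beta>0$. Then $I_p=\alpha^2+\beta^2$. The matrix $X$ annihilates translations. Every displacement orthogonal to them has the form $y_i=Bf_i$, with orthonormal coordinates $B_{11},B_{22},B_{12},B_{21}$.

*Step 1: the matrix $X$.* Put $\mu_1=\alpha B_{11}-\beta B_{22}$ and $\mu_2=\alpha B_{12}+\beta B_{21}$. Summing over the three edges gives
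$$y^THy=3\big[2(\alpha B_{11}+\beta B_{22})^2+\mu_1^2+\mu_2^2\big].$$
So $H/3$ acts on the plane $(B_{11},B_{22})$ as
$$H_1=\begin{pmatrix}3\alpha^2&\alpha\beta\\\alpha\beta&3\beta^2\end{pmatrix},$$
and on the plane $(B_{12},B_{21})$ as $mm^T$, where $m=(\alpha,\beta)^T$.

The map $J$ exchanges these two planes, so $X$ does too. Also $Jm=(-\beta,\alpha)^T$ in the first plane. By (4),
$$Xm=(H_1+I_pI)^{-1}(H_1-I_pI)\binom{-\beta}{\alpha}=-\frac{\alpha^2-\beta^2}{I_p^2+2\alpha^2\beta^2}\binom{\beta^3}{\alpha^3}.$$

*Step 2: the covariance.* Only terms of $y^TZy$ that couple the two planes contribute to $\operatorname{tr}(XZ)$. For fixed $P$ and $B$, (2) shows that $y^TZy$ is a trigonometric polynomial in $\psi$ with even harmonics of order at most six. Relabeling the agents shows that it has period $2\pi/3$. It is therefore a constant plus a sixth harmonic.

Reflection in the first axis negates $\psi,B_{12},B_{21}$ and preserves $y^TZy$. So the constant term does not couple the planes.

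The sixth harmonic comes only from $4\sigma^2\sum_j\|\sum_iz_{ij}z_{ij}^Ty_i\|^2$. Write $f_j=e^{\mathrm i\psi_j}\xi+e^{-\mathrm i\psi_j}\bar\xi$ with $\xi=(1,-\mathrm i)^T/\sqrt6$. Since $\sum_l(e^{\mathrm i\psi_j}-e^{\mathrm i\psi_l})^2e^{\mathrm i\psi_l}=3e^{3\mathrm i\psi}$, this harmonic is
$$216\,\sigma^2\operatorname{Re}\big[e^{6\mathrm i\psi}(\xi^TP^2\xi)(\xi^TPB\xi)^2\big]=\sigma^2(\alpha^2-\beta^2)\operatorname{Re}\big[e^{6\mathrm i\psi}(\mu_1-\mathrm i\mu_2)^2\big].$$
Its coupling term is $2\sigma^2(\alpha^2-\beta^2)\mu_1\mu_2\sin6\psi$.

*Step 3: the rate.* Combining the two steps gives
$$\omega=\frac{\sigma^2(\alpha^2-\beta^2)\sin6\psi}{I_p}\,(\alpha,-\beta)Xm=\frac{\sigma^2\alpha\beta\,(\alpha^2-\beta^2)^3\sin6\psi}{I_p\,(I_p^2+2\alpha^2\beta^2)} .$$
Finally, $\mathcal A=\frac{\sqrt3}2\alpha\beta$ and $a_i^2=I_p-(\alpha^2-\beta^2)\cos2\psi_i$. Hence $Q=3I_p$ and
$$(a_1^2-a_2^2)(a_2^2-a_3^2)(a_3^2-a_1^2)=\tfrac{3\sqrt3}4(\alpha^2-\beta^2)^3\sin6\psi .$$
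Substitution completes the proof. ∎

**Remark 2.** For $(a_1,a_2,a_3)=(3,4,5)$ and $\sigma=\kappa(\delta,\epsilon)b$, the leading-order rate is about $0.863\,\gamma^2\kappa(\delta,\epsilon)^2b^2$ radians per step, counterclockwise. The mirror image turns clockwise at the same rate. The coefficient $\omega$ grows like $1/\epsilon^2$ as privacy is strengthened.

## VII. Conclusions

Privacy noise can move a formation as well as distort it. For small step sizes and generic gains and privacy levels, the unbiased private gradient controller rotates every infinitesimally rigid planar formation of three or more agents, although it applies no mean torque. Cancelling this rotation with a trim generically requires an agent that knows every gain, while reshaping the noise cancels it locally. It remains open whether unit gains produce rotation for almost every target on every rigid graph. We have proved this only for triangles.
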